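# In a single world of connected units, the curse of dimensionality is that of one unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial follows $N$ connected units for $T$ rounds. Each unit has a $d$-dimensional state, which evolves under an unknown $\beta$-Hölder transition density given the states and treatments of up to $k$ contacts. The target is the mean outcome after $\tau$ rounds of a counterfactual policy, started from a prescribed distribution. We ask how much more smoothness root-$NT$ estimation requires because the units are connected.

It requires none. On every network of bounded degree, the rate $(NT)^{-1/2}$ is attainable if $\beta>d/4$ and unattainable if $\beta<d/4$. Long trials need a mixing condition, while short ones need none and may be fully adaptive. By comparison, first-order methods call for $\beta>(k+1)d/2$, and higher-order influence functions for $\beta>kd/4$.

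The gain comes from the fact that the dynamics generate the distribution of the contexts. This forces the inverse of the context density to have small nuclear norm at every resolution. Our estimator exploits this by learning from the data the directions along which to correct its bias. We also show that a projection chosen in advance cannot do the same.

## 1 Introduction

Bibaut, Petersen, Vlassis, Dimakopoulou and van der Laan (2021) study trials in which a single population of interacting units is observed over time. In their model, each unit's next state is drawn from a common density $q$, given a *context* that records what happened to its contacts. The whole trial is one observation, but it contains $NT$ draws from $q$. They show that counterfactual means can be estimated at rate $(NT)^{-1/2}$ provided a second-order remainder is negligible.

That proviso becomes more demanding as contacts are added. A context made of $k$ states has dimension $kd$, and after $\tau$ rounds an outcome may depend on $k^\tau$ initial states. Randomization does not remove the difficulty. It tells us how to reweight treatments, but we must also move from the unknown distribution of states in the trial to the prescribed starting distribution.

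Bibaut et al. observe that the density ratio needed for this step is itself a function of $q$, which prevents double robustness in the usual sense. We ask whether the same constraint can remove the dependence on $k$ and $\tau$ from the smoothness requirement. We show that it removes it entirely.

**Motivating example.** In an infectious disease trial, three continuous measurements describe each person, and each context involves ten people. Officials want the mean outcome of a policy in a population whose initial health profile they specify. Standard first-order conditions require $\beta>16.5$, and higher-order ones require $\beta>7.5$. Our condition is $\beta>3/4$, so a Lipschitz transition density is enough.

### 1.1 Existing work

**Causal inference in networks and over time.** The estimators of van der Laan (2014), Bibaut et al. (2021), Kallus and Uehara (2022) and Ogburn et al. (2024) rest on first-order expansions, as does recent work on localized doubly robust estimation (arXiv:2612.07015). In our model, the usual sufficient condition for a negligible remainder is that $q$ be learned faster than $(NT)^{-1/4}$. Over a Hölder ball this requires $\beta>(k+1)d/2$. Bibaut et al. obtain such a rate by also bounding the sectional variation of $q$.

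**Functionals under low smoothness.** For independent data, a quarter of the dimension is the critical smoothness for quadratic and other integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). The same is true of counterfactual means (Robins et al., 2008, 2009; see also Newey and Robins, 2018). The relevant dimension there is that of the whole covariate vector. This theory therefore gives $kd/4$ in our problem, even for $\tau=1$ and independent clusters.

**Tools we borrow.** We use sparse grids (Smolyak, 1963), and we estimate polynomials by products over independent folds, as in Koltchinskii and Li (2023). Mixtures of product densities are known to ease density estimation (Vandermeulen and Ledent, 2021). Our spectral step rests on the fact that the singular vectors on the short side of a noisy rectangular matrix can be learned when those on the long side cannot (Cai and Zhang, 2018; Montanari and Sun, 2018).

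### 1.2 Contributions and comparison with past work

Our main result, Theorem 2, gives a root-$NT$ estimator for every $\beta>d/4$, whatever the fixed values of $k$ and $\tau$. For $\beta\le d/4$ it gives every exponent below $2\beta/d$, again without dependence on the network. To our knowledge, both statements are new even for $\tau=1$ and independent clusters.

Theorem 3 adapts a classical construction to show that $d/4$ cannot be lowered. Proposition 1 shows why learned directions are needed: with a projection fixed in advance, the bias requires a smoothness that tends to $d/2$ as neighborhoods grow.

Our results concern rates. The constants grow rapidly with $k^\tau$, and we do not claim that the estimator attains the efficiency bound.

### 1.3 Paper organization

Section 2 sets out the model. Section 3 reduces the target to integrals of regression functions and describes the inverse context density. Section 4 constructs and analyzes the estimator, and Section 5 gives lower bounds. Proofs are in the appendix.

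## 2 Problem formulation

### 2.1 Observed data

Each unit $i\in[N]$ has a known ordered list $F(i)$ of at most $k$ distinct contacts, beginning with $i$ itself. No unit appears in more than $k$ lists. States lie in $\mathcal X=[0,1]^d$ and treatments in a finite set $\mathcal A$. The baseline states $L(0)$ have an arbitrary joint law.

At round $t\in[T]$, the experimenter assigns treatments $A(t,i)$. Given everything observed so far, the new states are independent, with
$$
L(t,i)\sim q(\cdot\mid C(t,i)),\qquad C(t,i):=\big(A(t,j),L(t-1,j)\big)_{j\in F(i)}.
$$
This is a one-step-memory version of Example 1 in Bibaut et al. (2021).

The experimenter also records a mark $\widetilde A(t,i)\in\mathcal A\cup\{\emptyset\}$, which identifies exploratory assignments. We write $O(t):=(\widetilde A(t),A(t),L(t))$ and $O(0):=L(0)$.

### 2.2 Target parameter

Fix a horizon $\tau\ge1$, a density $\mu$ on $\mathcal X$, policies $g_1^*,\dots,g_\tau^*$, and a measurable $f_Y:\mathcal X\to[0,1]$. In the counterfactual world, the states $L^*(0,i)$ are i.i.d. with density $\mu$. Treatments are drawn independently as $A^*(s,i)\sim g_s^*(\cdot\mid L^*(s-1,i))$, and states evolve under $q$ on the same network. The target is the G-computation mean
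$$
\Psi(q):=\frac1N\sum_{i=1}^N E\big[f_Y(L^*(\tau,i))\big].
$$
We assume $T\ge\tau+1$ throughout.

### 2.3 Statistical model

We write $C^\beta$ for the Hölder space, with $\beta=1$ meaning Lipschitz, and set $b:=\beta/d$. The constants $\beta,\kappa,B>0$ are known.

**Assumption 1 (Exploration).** Given $O(0),\dots,O(t-1)$, the marks of round $t$ are i.i.d. and equal each $a\in\mathcal A$ with probability $\kappa$. Whenever $\widetilde A(t,i)\ne\emptyset$, we have $A(t,i)=\widetilde A(t,i)$.

The remaining assignments may depend on the past in any way. The assumption covers every design that assigns treatments conditionally independently with known probabilities $g_{t,i}\ge\kappa$. One creates the mark by retaining $A(t,i)$ with probability $\kappa/g_{t,i}(A(t,i))$.

**Assumption 2 (Smoothness and positivity).** We have $q\ge\kappa$. For all values of the treatments, the functions $q$, $\mu$ and $g_s^*$ have $C^\beta$ norm at most $B$ in their state arguments.

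Let $\operatorname{mix}(\ell)$ be the supremum over $t$ of the total variation distance between the joint law of $(O(s))_{s\le t}$ and $(O(s))_{s\ge t+\ell}$ and the product of their laws.

**Assumption 3 (Mixing).** For some $c_0>0$ and all $\ell\ge1$, $\operatorname{mix}(\ell)\le BNe^{-c_0\ell}$.

Constants hidden in $\lesssim$ may depend on $d,k,\tau,|\mathcal A|,\beta,\kappa,B,c_0$ and on tuning exponents. They do not otherwise depend on $N$, $T$, the network, the design or $q$.

### 2.4 Trials covered by the mixing assumption

**Example 1: a fixed population.** Suppose $N$ is fixed and the design at round $t$ depends only on $O(t-1)$. Assumptions 1 and 2 give a Doeblin minorization for the chain $O(t)$. Assumption 3 then holds for suitable constants.

**Example 2: a population of any size.** Suppose treatments are drawn independently, each depending only on the unit's own latest state. Suppose also that any two densities $q(\cdot\mid c)$ are within total variation distance $\vartheta<1/k$. Coupling two copies of the trial unit by unit gives $\operatorname{mix}(\ell)\le N(k\vartheta)^{\ell-1}$.

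## 3 Structural properties of the target parameter

### 3.1 Reduction to integrated regression functions

Define $S_\tau(i):=\{i\}$ and $S_{s-1}(i):=\bigcup_{j\in S_s(i)}F(j)$. The set $S_0(i)$ has at most $k^\tau$ elements and meets at most $k^{2\tau}$ of the sets $S_0(i')$, itself included.

Two units $i,i'$ have the same *type* if some bijection $S_0(i)\to S_0(i')$ maps $i$ to $i'$ and preserves the ordered lists $F(j)$, $j\in S_1(i)$. The number of types is bounded in terms of $k$ and $\tau$. Let $N_\nu$ be the number of units of type $\nu$. Greedily choose a set $I_\nu$ of at least $N_\nu/k^{2\tau}$ such units whose sets $S_0(i)$ are disjoint.

Ordering coordinates consistently within each type, let $X_{t,i}:=(L(t,j))_{j\in S_0(i)}$. With the convention $g_s^*(\emptyset\mid\cdot)=0$, let
$$
Y_{t,i}:=f_Y(L(t+\tau,i))\prod_{j\in S_0(i)}\mu(L(t,j))\prod_{s=1}^\tau\prod_{j\in S_{s-1}(i)}\frac{g_s^*(\widetilde A(t+s,j)\mid L(t+s-1,j))}{\kappa}.
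$$
These variables are uniformly bounded.

**Lemma 1.** *Under Assumptions 1 and 2, there are functions $V_\nu$ with $\|V_\nu\|_{C^\beta}\lesssim1$ such that*
$$
\Psi(q)=\sum_\nu\frac{N_\nu}N\int V_\nu(x)\,dx
$$
*and the following holds for every $1\le t\le T-\tau$. Given everything observed before $L(t)$:*

1. *the pairs $(X_{t,i},Y_{t,i})$, $i\in I_\nu$, are independent, and their law depends only on $C(t,\cdot)$;*
2. *$X_{t,i}$ has density $\bigotimes_{j\in S_0(i)}q(\cdot\mid C(t,j))$;*
3. *the regression function of $Y_{t,i}$ on $X_{t,i}$ is $V_\nu$.*

### 3.2 The inverse of the context density

Fix $K\le k^\tau$. Call a density on $\mathcal X^K$ an *admissible product* if it is a product of $K$ densities on $\mathcal X$, each at least $\kappa$ and of $C^\beta$ norm at most $B$. By Lemma 1, pooling observations produces an average of admissible products. The number of terms in this average grows with the sample.

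Let $P_j$ be the orthogonal projection of $L_2(\mathcal X)$ onto piecewise polynomials of degree less than $\lceil\beta\rceil$ on dyadic cubes of side $2^{-j}$. Put $\Delta_0:=P_0$ and $\Delta_j:=P_j-P_{j-1}$. By scaling and Taylor's theorem,
$$
\operatorname{rank}\Delta_j\lesssim2^{jd},\qquad \sup_x\Delta_j(x,x)\lesssim2^{jd},\qquad \|\Delta_jf\|_\infty\lesssim2^{-j\beta}\|f\|_{C^\beta}.\tag{1}
$$
For a multi-index $\mathbf j=(j_1,\dots,j_K)$, define
$$
\Delta_{\mathbf j}:=\bigotimes_r\Delta_{j_r},\qquad D:=2^{d\sum_rj_r},\qquad H:=2^{d\max_rj_r}.
$$

Split the $K$ coordinates into two groups by placing each in turn in the group whose indices have the smaller sum. The two sums then differ by at most $\max_rj_r$. The corresponding factorization $D=D_1D_2$, with the larger factor first, satisfies
$$
D_2\le\sqrt D\le D_1\le\sqrt{DH}.\tag{2}
$$
Let $\phi$ and $\psi$ be column vectors listing orthonormal bases for the two factors of the range of $\Delta_{\mathbf j}$. For a function or signed measure $f$, let $f_{\mathbf j}$ be the coefficient matrix obtained by integrating $\phi\psi^\top$ against $f$. It has $O(D_1)$ rows and $O(D_2)$ columns. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the nuclear, Frobenius and operator norms.

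**Lemma 2.** *Let $h$ be an average of finitely many admissible products, and let $\|V\|_{C^\beta}\le B$. Put $w:=1/h$ and $p:=Vh$. Then, for every $\mathbf j$,*
$$
\|\Delta_{\mathbf j}h\|_\infty\lesssim D^{-b},\qquad \|w_{\mathbf j}\|_*\lesssim D^{-b},\qquad \|p_{\mathbf j}\|_F\lesssim H^{-b}.
$$

We have $\int V=\langle w,p\rangle=\sum_{\mathbf j}\operatorname{tr}(w_{\mathbf j}^\top p_{\mathbf j})$. The nuclear norm bound lets us discard any part of $p_{\mathbf j}$ that is small in operator norm, even if it is large in $L_2$.

## 4 Construction and analysis of the estimator

### 4.1 Independent observations

Let $(X_s,Y_s)$, $s\in[n]$, be independent. Suppose that the density $h_s$ of $X_s$ is an admissible product, that $|Y_s|\le B$, and that $E[Y_s\mid X_s]=V(X_s)$ with $\|V\|_{C^\beta}\le B$. The $h_s$ are unknown and may all differ. Put $h:=n^{-1}\sum_sh_s$. We estimate $\theta:=\int V$.

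Fix a small $\eta>0$, and let $n_0:=n^{1-\eta}$ and $J:=\lceil\log^2n\rceil$. Given an ordering $\pi$ of the sample, cut it into $2J+4$ folds of size $\lfloor n/(2J+4)\rfloor$. If this size is zero, we output zero. Let $\mathbb P_f$ and $\mathbb Q_f$ be the averages of $\delta_{X_s}$ and of $Y_s\delta_{X_s}$ over fold $f$. We identify a function with the measure of which it is the density.

**Estimating the weight.** Let $\Pi:=\sum_{\mathbf j:D\le n_0}\Delta_{\mathbf j}$ and $\alpha:=B^{-K}/2$. Define
$$
\widehat w_1:=\alpha\sum_{m=0}^J\prod_{f=5}^{m+4}(1-\alpha\Pi\mathbb P_f),
$$
and define $\widehat w_2$ likewise from the last $J$ folds. A Newton step for the reciprocal gives the signed measure
$$
\widehat w:=\widehat w_1+\widehat w_2-\widehat w_1\widehat w_2\,\mathbb P_3.
$$

**Learning the directions.** We define an orthogonal projection $\widehat\Pi$ by $(\widehat\Pi f)_{\mathbf j}:=f_{\mathbf j}G_{\mathbf j}$, where $G_{\mathbf j}$ is chosen as follows.

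- If $D\le n_0$, take $G_{\mathbf j}=I$.
- If $DH>n_0^2$, take $G_{\mathbf j}=0$.
- Otherwise, let $R:=\lfloor n_0/D_1\rfloor$. Take $G_{\mathbf j}$ to project onto eigenvectors for the $R$ largest eigenvalues of the symmetric part of $(\mathbb Q_1)_{\mathbf j}^\top(\mathbb Q_2)_{\mathbf j}$, or onto all eigenvectors if there are fewer than $R$.

The last step detects singular values of $p_{\mathbf j}$ down to roughly $D^{1/4}/\sqrt n$. Multiplying by the nuclear norm $D^{-b}$ of $w_{\mathbf j}$ shows why $b=1/4$ is critical for every $K$.

**The estimator.** Let $\widehat\theta_\pi$ be $\mathbb Q_4(\widehat\Pi\widehat w)$, truncated at $\pm B(1+2\kappa^{-K})$. Let $\widehat\theta$ be the average of $\widehat\theta_\pi$ over all orderings.

**Theorem 1 (Linear expansion).** *For a suitable $\eta$ and all $n\ge1$,*
$$
E\left|\widehat\theta-\theta-\frac1n\sum_{s=1}^n\frac{Y_s-V(X_s)}{h(X_s)}\right|\lesssim n^{-\rho}.
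$$
*If $\beta>d/4$, this holds for some $\rho\in(1/2,1)$. If $\beta\le d/4$, it holds for any prescribed $\rho<2\beta/d$.*

### 4.2 The trial

Divide the trial into $T':=\lfloor T/(\tau+1)\rfloor$ blocks, with block $v$ starting at round $t_v:=(v-1)(\tau+1)+1$. Fix a small $\gamma\in(0,1/3)$ and sort the blocks into groups.

- If $T\le(NT)^{3\gamma}$, call the trial *short* and let each block form its own group.
- Otherwise, call it *long* and group the blocks by their residue modulo $\ell:=\lceil(NT)^\gamma\rceil$.

For each type $\nu$ and group $\mathcal V$, compute the estimator $\widehat\theta_{\nu,\mathcal V}$ of Section 4.1 from the pairs $(X_{t_v,i},Y_{t_v,i})$, $v\in\mathcal V$, $i\in I_\nu$. Here $B$ is enlarged to cover the bounds of Section 3.1. Set
$$
\widehat\Psi_{T,N}:=\sum_\nu\frac{N_\nu}N\sum_{\mathcal V}\frac{|\mathcal V|}{T'}\,\widehat\theta_{\nu,\mathcal V}.
$$

**Theorem 2 (Root-$NT$ estimation).** *Suppose Assumptions 1–3 hold. For suitable $\eta$ and $\gamma$:*

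1. *If $\beta>d/4$, then $E|\widehat\Psi_{T,N}-\Psi(q)|\lesssim(NT)^{-1/2}$. More precisely, there are $\rho'>1/2$ and martingale differences $\Gamma_v$, with $E\Gamma_v^2\lesssim1/N$, such that*
$$
E\left|\widehat\Psi_{T,N}-\Psi(q)-\frac1{T'}\sum_{v=1}^{T'}\Gamma_v\right|\lesssim(NT)^{-\rho'}.
$$
2. *If $\beta\le d/4$, then $E|\widehat\Psi_{T,N}-\Psi(q)|\lesssim(NT)^{-\rho'}$ for any prescribed $\rho'<2\beta/d$.*

*Assumption 3 is not needed for short trials, and in particular when $T\le N^{3\gamma}$.*

Bibaut et al. work with $N$ fixed and $T\to\infty$. In that regime we also obtain the joint limit over interim analyses.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $\beta>d/4$. Fix $N$, and let the design be a fixed function of $O(t-1)$. Then there is $\sigma\ge0$ such that the finite-dimensional distributions of*
$$
\big\{x\sqrt T\,\big(\widehat\Psi_{\lfloor xT\rfloor,N}-\Psi(q)\big):x\in(0,1]\big\}
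$$
*converge to those of $\sigma W$, where $W$ is a standard Wiener process.*

## 5 Lower bounds

In this section, $\kappa\le1/4$ and $B$ is a sufficiently large constant.

**Theorem 3 (The threshold is sharp).** *Let $\beta<d/4$, $\mu=1$ and $f_Y(l)=l_1$. For every network, design and policy,*
$$
\inf_{\widehat\Psi}\ \sup\ E|\widehat\Psi-\Psi(q)|\gtrsim(NT)^{-4\beta/(4\beta+d)}.
$$
*The supremum is over $q$ satisfying Assumption 2 and over i.i.d. baselines whose density obeys the same bounds. It may be restricted to kernels satisfying the contraction condition of Example 2.*

**Remark 1.** Conditional independence of simultaneous transitions is essential to Theorem 2. If clusters of $k$ units moved under an arbitrary joint Hölder kernel, each cluster would be a single unit of dimension $kd$. Theorem 3 would then exclude the parametric rate for every $\beta<kd/4$.

In the setting of Section 4.1, a second-order U-statistic can afford a projection of rank of order $n$. The next result gives the bias of any such projection chosen in advance, including a sparse grid.

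**Proposition 1 (Fixed projections).** *Let $K\ge2$, and let $\Pi'$ be an orthogonal projection of $L_2(\mathcal X^K)$ of rank at most $n$. There are $h$ and $V$ as in Lemma 2 such that*
$$
|\langle w,(I-\Pi')p\rangle|\gtrsim n^{-b(K+1)/K}.
$$

This bias exceeds the parametric rate whenever $\beta<\frac K{K+1}\cdot\frac d2$.

**Remark 2.** Under the design of Example 2, Theorems 2 and 3 place the minimax exponent for $\beta<d/4$ between $2\beta/d$ and $4\beta/(4\beta+d)$. We do not determine it exactly. At $\beta=d/4$ every exponent below $1/2$ is attainable, but we do not know whether the exact root-$NT$ rate is.

## References

- Bibaut, A., Petersen, M., Vlassis, N., Dimakopoulou, M. and van der Laan, M. (2021). Sequential causal inference in a single world of connected units. arXiv preprint.
- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
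- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Cai, T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- *Localized doubly robust estimation and inference for longitudinal causal effects under network interference* (2026). arXiv:2612.07015.
- McLeish, D. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.
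- Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.* 71.
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Ogburn, E., Sofrygin, O., Díaz, I. and van der Laan, M. (2024). Causal inference for social network data. *J. Amer. Statist. Assoc.* 119.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
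- van der Laan, M. (2014). Causal inference for a population of causally connected units. *J. Causal Inference* 2.
- Vandermeulen, R. and Ledent, A. (2021). Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. *NeurIPS*.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

## A Proofs of the structural results

### A.1 Proof of Lemma 1

Represent $L(t,j)$ as a fixed function of $C(t,j)$ and an independent uniform variable $U(t,j)$.

If any mark appearing in $Y_{t,i}$ is empty, then $Y_{t,i}=0$. Otherwise, every treatment that affects the states appearing in $Y_{t,i}$ after round $t$ equals its mark. Thus $Y_{t,i}$ is a function, determined by the type, of $X_{t,i}$ and of
$$
\big(\widetilde A(t+s,j),U(t+s,j)\big)_{s\in[\tau],\ j\in S_0(i)}.
$$
These pairs are i.i.d. and independent of the data through round $t$. Since the sets $S_0(i)$, $i\in I_\nu$, are disjoint, claims 1 and 2 follow.

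Each nonempty mark has probability $\kappa$, which cancels the denominator in $Y_{t,i}$. Summing over marks gives claim 3 with
$$
V_\nu(x)=\prod_{j\in S_0(i)}\mu(x_j)\ \ E\big[f_Y(L^*(\tau,i))\mid (L^*(0,j))_{j\in S_0(i)}=x\big].
$$
Integrating in $x$ gives the formula for $\Psi$.

The variable $x$ enters $V_\nu$ only through a bounded number of factors $\mu$, $g_1^*$ and $q$. Their product is summed over first-round treatments and integrated against a function of the first-round states with values in $[0,1]$. Since $C^\beta$ is an algebra, $\|V_\nu\|_{C^\beta}\lesssim1$. ∎

### A.2 Proof of Lemma 2

The first bound follows by applying (1) to each factor of each product and averaging. For the third, $\|p\|_{C^\beta}\lesssim1$. Apply (1) in a coordinate with the largest $j_r$, and use that the other projections contract $L_2$.

For the second bound, we invert $h$ locally. Give $C^\beta(\mathcal X)$ an equivalent submultiplicative norm in which $1$ has norm one, for instance the operator norm of multiplication. For a dyadic cube $Q$ of side $2^{-j_0}$, let $\|f\|_Q$ be the norm of $f|_Q$ after rescaling $Q$ to $\mathcal X$. If $x_Q$ is the center of $Q$, then
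$$
\|f-f(x_Q)\|_Q\lesssim2^{-j_0\min(\beta,1)}\|f\|_{C^\beta}.
$$
Choose $\epsilon$ with $(1+\epsilon)^K=3/2$. For a large constant $j_0$, every factor $f$ of an admissible product equals $f(x_Q)(1+e)$ on $Q$, with $\|e\|_Q\le\epsilon$.

On a box $Q_1\times\dots\times Q_K$, consider the projective norm
$$
\|f\|_\otimes:=\inf\Big\{\sum_m\prod_r\|f_{m,r}\|_{Q_r}:\ f=\sum_m\bigotimes_rf_{m,r}\Big\},
$$
where the sums are countable. This norm is complete and submultiplicative.

Let $x_0$ be the center of the box. On the box, $h=h(x_0)(1+\varphi)$, where $\varphi$ is a convex combination of functions $\bigotimes_r(1+e_r)-1$. Hence $\|\varphi\|_\otimes\le1/2$, and the geometric series gives $\|w\|_\otimes\le2\kappa^{-K}$.

A function with $\|f\|_Q\le1$, extended by zero, satisfies $\|\Delta_jf\|_2\lesssim2^{-j\beta}$. Indeed, $\Delta_j$ acts within $Q$ for $j>j_0$, and the bound is trivial for $j\le j_0$. A tensor product of such functions therefore has a coefficient matrix of rank at most one and norm $O(D^{-b})$. Summing over the expansion of $w$ and over the $2^{j_0dK}$ boxes gives $\|w_{\mathbf j}\|_*\lesssim D^{-b}$. ∎

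## B Proofs for the analysis of the estimator

### B.1 Proof of Theorem 1

All quantities in the statement are bounded, so we may take $n$ large.

**Notation.** We write $\lessapprox$ for inequality up to a constant times a power of $\log n$. Put $w=1/h$, $p=Vh$ and
$$
\delta:=n_0^{-b/K}+(n_0/n)^{1/2}.
$$
There are $O(\log^Kx)$ indices with $D\le x$, and $H\ge D^{1/K}$. Summing the bounds of Lemma 2 gives
$$
\|h-\Pi h\|_\infty\lessapprox n_0^{-b},\qquad \|w-\Pi w\|_2+\|p-\Pi p\|_2\lessapprox\delta.\tag{3}
$$

For a random signed measure $Z$ and a random function $A$, let
$$
\|Z\|_{\rm w}:=\sup_{f\text{ bounded},\ \|f\|_2\le1}\big(E[Z(f)^2]\big)^{1/2},\qquad \|A\|_{\rm pt}:=\sup_x\big(E[A(x)^2]\big)^{1/2}.
$$
If $A$ is independent of $Z$ and of $A'$, conditioning on $A$ gives
$$
\|AZ\|_{\rm w}\le\|A\|_{\rm pt}\|Z\|_{\rm w},\qquad \|AA'\|_{\rm pt}\le\|A\|_{\rm pt}\|A'\|_{\rm pt}.\tag{4}
$$
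Since $\Pi$ is a contraction and $\|\Pi(x,\cdot)\|_2^2=\Pi(x,x)\lessapprox n_0$, we also have
$$
\|\Pi Z\|_{\rm w}\le\|Z\|_{\rm w},\qquad \|\Pi Z\|_{\rm pt}\lessapprox\sqrt{n_0}\,\|Z\|_{\rm w}.\tag{5}
$$

**Good orderings.** Let $h^{(f)}$ be the average of the $h_s$ over fold $f$. The $h_s$ are uniformly bounded and uniformly Hölder. Apply Hoeffding's (1963) inequality for sampling without replacement on a grid of polynomial size. It shows that all but a fraction $1/n$ of the orderings satisfy
$$
\max_f\|h^{(f)}-h\|_\infty\lessapprox n^{-1/2}.\tag{6}
$$
Fix such an ordering, and put $\xi_f:=\mathbb P_f-h$ and $\xi_f':=\mathbb Q_f-p$. The folds are independent. Bounded densities and (6) give
$$
\|\xi_f\|_{\rm w}+\|\xi'_f\|_{\rm w}\lessapprox n^{-1/2}.\tag{7}
$$

**Control of the weight.** Let $u:=1-\alpha\Pi h$. By (3), $0\le u\le1-\alpha\kappa^K/2$. The factors $\widehat u_f:=1-\alpha\Pi\mathbb P_f=u-\alpha\Pi\xi_f$ satisfy $\|\widehat u_f\|_{\rm pt}\le1$, by (5) and (7).

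By telescoping, a product of $m$ such factors differs from $u^m$ by a sum of $m$ terms. Each term is $-\alpha\Pi\xi_f$ times an independent function whose $\|\cdot\|_{\rm pt}$ norm is at most one. Therefore, for $i=1,2$,
$$
e_i:=\widehat w_i-w=a+z_i,\qquad a:=\frac{1-u^{J+1}}{\Pi h}-\frac1h,
$$
where
$$
\|a\|_\infty\lessapprox n_0^{-b},\qquad \|z_i\|_{\rm w}\lessapprox n^{-1/2},\qquad \|e_i\|_{\rm pt}\lessapprox\delta.
$$

Put $\zeta:=\widehat w-w$. Since $wh=1$, expanding the Newton step gives
$$
\zeta+w^2\xi_3=-he_1e_2-(we_1+we_2+e_1e_2)\xi_3.
$$
In the first term, write $e_1e_2=a^2+az_2+e_2z_1$. Applying (4) to every term yields
$$
\|\zeta+w^2\xi_3\|_{\rm w}\lessapprox n_0^{-2b}+\delta n^{-1/2},\qquad \|\zeta\|_{\rm w}\lessapprox n_0^{-2b}+n^{-1/2}.\tag{8}
$$

**Control of the learned directions.** Fix $\mathbf j$ with $D>n_0$ and $DH\le n_0^2$. By (2), $D_1\le n_0$. Write $M:=p_{\mathbf j}$ and $Z_f:=(\xi_f')_{\mathbf j}$ for $f=1,2$.

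We use the rectangular Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $W_s$ be independent centered $d_1\times d_2$ matrices with $\|W_s\|_{\rm op}\le L$. Suppose that $\sum_s EW_sW_s^\top$ and $\sum_s EW_s^\top W_s$ have norm at most $v$. Then
$$
P\Big(\big\|\textstyle\sum_sW_s\big\|_{\rm op}\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big).
$$

Let $U$ be a fixed orthogonal projection and consider $A_s:=Y_s\,U\phi\psi^\top(X_s)$. By (1), $|\phi|^2\lesssim D_1$ and $|\psi|^2\lesssim D_2$, so $\|A_s\|_{\rm op}\lesssim\sqrt D$. The density of $X_s$ is bounded, and $\phi$ and $\psi$ depend on disjoint coordinates. Orthonormality then gives
$$
\|EA_sA_s^\top\|_{\rm op}\lesssim D_2,\qquad \|EA_s^\top A_s\|_{\rm op}\lesssim\int|U\phi|^2=\operatorname{rank}U.
$$
The mean of $Z_f$ has norm $\lessapprox n^{-1/2}$ by (6), and $\sqrt D/n\le\sqrt{D_2/n}$. So, with probability at least $1-n^{-2}$,
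$$
\|UZ_f\|_{\rm op}\lessapprox\sqrt{(\operatorname{rank}U+D_2)/n}.\tag{9}
$$

Let $U_0$ and $U_1$ project onto the column spaces of $M$ and $Z_1$. Both have rank $O(D_2)$, and $U_1$ is independent of $Z_2$. Applying (9) with $U_0$, $I$ and $U_1$ gives
$$
\|U_0(Z_1+Z_2)\|_{\rm op}^2\lessapprox\frac{D_2}n\le\frac{\sqrt D}n,\qquad
\|Z_1^\top Z_2\|_{\rm op}\le\|Z_1\|_{\rm op}\|U_1Z_2\|_{\rm op}\lessapprox\frac{\sqrt D}n.
$$

Let $\Sigma:=M^\top M$, and let $\widehat\Sigma$ be the symmetric matrix that defines $G_{\mathbf j}$. For a unit vector $y$,
$$
y^\top(\widehat\Sigma-\Sigma)y=\langle My,U_0(Z_1+Z_2)y\rangle+\langle Z_1y,Z_2y\rangle.
$$
The first term is at most $\frac12|My|^2+\frac12\|U_0(Z_1+Z_2)\|_{\rm op}^2$ in absolute value. Hence, for some $\lambda\lessapprox\sqrt D/n$,
$$
\tfrac12\Sigma-\lambda I\preceq\widehat\Sigma\preceq\tfrac32\Sigma+\lambda I.
$$
By the upper inequality, the $(R+1)$-th largest eigenvalue of $\widehat\Sigma$, if it exists, is at most $\frac32\|M\|_F^2/(R+1)+\lambda$. Applying the lower inequality to vectors in the range of $I-G_{\mathbf j}$ gives
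$$
\|M(I-G_{\mathbf j})\|_{\rm op}^2\le\frac{3\|M\|_F^2}{R+1}+4\lambda\lessapprox\frac{H^{-2b}\sqrt{DH}+\sqrt D}{n_0}.
$$
The last step uses Lemma 2, the bound $R+1\ge n_0/D_1$, and (2).

By the nuclear norm bound of Lemma 2,
$$
\big|\operatorname{tr}\big(w_{\mathbf j}^\top M(I-G_{\mathbf j})\big)\big|\lessapprox n_0^{-1/2}\big\{(DH)^{1/4-b}+D^{1/4-b}\big\}.
$$
If $b>1/4$, the right side is $O(n_0^{-b-1/4})$, because $D>n_0$. If $b\le1/4$, it is $O(n_0^{-2b})$, because $DH\le n_0^2$.

Indices with $D\le n_0$ contribute no bias. Those with $DH>n_0^2$ contribute at most a constant times $\sum(DH)^{-b}\lessapprox n_0^{-2b}$. There are $O(\log^Kn)$ other indices. Thus, with probability $1-O(1/n)$,
$$
|\langle w,(I-\widehat\Pi)p\rangle|\lessapprox n_0^{-\min(2b,\,b+1/4)}.\tag{10}
$$

**Adding up the bounds.** Condition on folds 1 and 2, on the event (10). By construction, $\operatorname{rank}\widehat\Pi\lessapprox n_0$, and the range of $\widehat\Pi$ contains that of $\Pi$. We have
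$$
\mathbb Q_4(\widehat\Pi\widehat w)-\theta=-\langle w,(I-\widehat\Pi)p\rangle+\zeta(\widehat\Pi p)+\xi_4'(\widehat\Pi w)+\xi_4'(\widehat\Pi\zeta).
$$
By independence, the last term has root mean square at most
$$
\|\xi'_4\|_{\rm w}\,(\operatorname{rank}\widehat\Pi)^{1/2}\,\|\zeta\|_{\rm w}\lessapprox\delta\|\zeta\|_{\rm w}.
$$
By (3), removing $\widehat\Pi$ from the two middle terms costs $\lessapprox\delta(\|\zeta\|_{\rm w}+n^{-1/2})$. By (8), we may then replace $\zeta(p)$ by $-\xi_3(w^2p)=-\xi_3(Vw)$. What remains is
$$
\Lambda_\pi:=\xi_4'(w)-\xi_3(Vw)=\mathbb Q_4(w)-\mathbb P_3(Vw).
$$

The quantity $\theta+\Lambda_\pi$ lies in the truncation interval. Truncation therefore does not increase the distance to it, and keeps that distance bounded on the exceptional events and orderings. Averaging over $\pi$, we obtain
$$
E\big|\widehat\theta-\theta-\operatorname{ave}_\pi\Lambda_\pi\big|\lessapprox n_0^{-\min(2b,\,b+1/4)}+\delta n^{-1/2}+n^{-1}.
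$$
By symmetry, $\operatorname{ave}_\pi\Lambda_\pi=n^{-1}\sum_sw(X_s)(Y_s-V(X_s))$. For any $\eta\in(0,1)$, $\delta$ is bounded by a constant times a negative power of $n$. Taking $\eta$ small proves both cases. ∎

### B.2 Proof of Theorem 2

We may take $NT$ large. For short and long trials alike, every group satisfies $N|\mathcal V|\gtrsim(NT)^{1-3\gamma}$. Fix $\nu$ and $\mathcal V$, and let $\bar h$ be the average over $v\in\mathcal V$ and $i\in I_\nu$ of the product densities in Lemma 1.

**Short trials.** Here $\mathcal V=\{v\}$. By Lemma 1, Theorem 1 applies conditionally on everything observed before $L(t_v)$. Set $h_{\nu,v}:=\bar h$, which is determined before $L(t_v)$.

**Long trials.** Attach to block $v$ the contexts $C(t_v,\cdot)$ and the pairs $(X_{t_v,i},Y_{t_v,i})$. These are functions of $O(t_v-1),\dots,O(t_v+\tau)$. Within a group, these stretches are at least $\ell$ rounds apart.

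Decoupling them one at a time, as in Yu (1994), shows that their joint law is within total variation distance $T\operatorname{mix}(\ell)$ of the product of their marginals. This distance is smaller than any negative power of $NT$. All quantities under study are bounded, so we may bound the remainder under the product law.

Under that law, Theorem 1 applies conditionally on the contexts of all blocks in the group. Set $h_{\nu,v}:=E\bar h$ for $v\in\mathcal V$. Independence of the blocks gives $E\|\bar h-E\bar h\|_2^2\lesssim1/|\mathcal V|$. The residuals $Y-V_\nu(X)$ are conditionally independent and centered. Replacing $\bar h$ by $E\bar h$ in the linear term therefore costs $O(|I_\nu|^{-1/2}|\mathcal V|^{-1})$ in $L_2$. After multiplication by $N_\nu/N$, this is at most a constant times
$$
\frac{\ell}{T\sqrt N}\lesssim(NT)^{-1/2-\gamma/2}.
$$

**Conclusion.** Since $\rho\le1$, the weighted remainder from Theorem 1 is bounded by a constant times
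$$
\frac{N_\nu}N\big(|I_\nu||\mathcal V|\big)^{-\rho}\lesssim(N|\mathcal V|)^{-\rho}\lesssim(NT)^{-\rho(1-3\gamma)}.
$$
The linear terms add up to $T'^{-1}\sum_v\Gamma_v$, where
$$
\Gamma_v:=\sum_\nu\frac{N_\nu}{N|I_\nu|}\sum_{i\in I_\nu}\frac{Y_{t_v,i}-V_\nu(X_{t_v,i})}{h_{\nu,v}(X_{t_v,i})}.
$$
In both cases, $h_{\nu,v}$ is bounded below and determined before $L(t_v)$. Under the true law, Lemma 1 then shows that the $\Gamma_v$ are martingale differences, with
$$
E\Gamma_v^2\lesssim\sum_\nu\frac{N_\nu^2}{N^2|I_\nu|}\lesssim\frac1N.
$$
Taking $\gamma$ small proves both claims. ∎

### B.3 Proof of Corollary 1

By Example 1, $O(t)$ is a uniformly ergodic Markov chain, and the trial is long once $T$ is large. The expected product densities converge geometrically in supremum norm. Hence $h_{\nu,v}$ is within $O(1/|\mathcal V|)$ of a fixed density $h_{\nu,\infty}$.

Replace $h_{\nu,v}$ by $h_{\nu,\infty}$ in $\Gamma_v$. By the martingale property, this changes the linear term by $o(T^{-1/2})$ in $L_2$. The resulting martingale differences are bounded and do not depend on $T$. By ergodicity, their average square converges in probability to a constant. Their normalized partial sums therefore converge to a multiple of $W$ (McLeish, 1974, Theorem 3.2). Theorem 2 controls the remainder at each of finitely many times. ∎

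## C Proofs of the lower bounds

Both proofs use the same perturbations. Let $\varphi\ne0$ be smooth, supported inside $(0,1)^d$, bounded by one, and orthogonal to polynomials of degree at most two. Divide $\mathcal X$ into $m^d$ equal cubes $Q$, and let $\varphi_Q$ be $\varphi$ transported to $Q$. For a small constant $c_1$, put
$$
\epsilon:=c_1m^{-\beta},\qquad u_\omega:=\epsilon\sum_Q\omega_Q\varphi_Q,\qquad \omega_Q\in\{-1,0,1\}.
$$
Then $\|u_\omega\|_{C^\beta}\lesssim c_1$ and $|u_\omega|\le1/2$.

### C.1 Proof of Theorem 3

We adapt the parametrization of Robins et al. (2009) to trajectories. Let $n:=N(T+1)$ and $m:=\lceil n^{2/(4\beta+d)}\rceil$, so that $m^d\ge n$. Put $\chi(l):=2l_1-1$ and $\lambda:=1/(8k)$.

Under $P_\omega$, the baseline density is $1+u_\omega$. The kernel depends only on the unit's own previous state $x$:
$$
q_\omega(l\mid x):=(1+u_\omega(l))\left(1+\lambda\chi(l)\frac{1+\chi(x)}{1+u_\omega(x)}\right).
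$$
This is a density by the orthogonality of $\varphi$. It is at least $1/4$ and has bounded Hölder norm. Any two of its conditional laws are within total variation distance $2\lambda<1/k$.

**Separation.** At counterfactual time $s\ge1$, a state has density $(1+u_\omega)(1+z_s\chi)$, where
$$
z_1=\lambda+\lambda\int\frac{(1+\chi)u_\omega^2}{1+u_\omega},\qquad z_{s+1}=\lambda(1+z_s/3).
$$
Moreover, $\Psi(q_\omega)=1/2+z_\tau/6$. For every $\omega\in\{\pm1\}^{m^d}$, it follows that
$$
\Psi(q_\omega)-\Psi(q_0)\gtrsim\epsilon^2.
$$

**Indistinguishability.** The design cancels from likelihood ratios. Pair each factor $1+u_\omega(L(t,i))$ with the denominator of the following transition. This gives
$$
\frac{dP_\omega}{dP_0}=\prod_{t=0}^T\prod_{i=1}^N\big(1+\psi_{t,i}\,u_\omega(L(t,i))\big),
$$
where $\psi_{T,i}=1$ and, for $t<T$,
$$
\psi_{t,i}=\big\{1+\lambda\chi(L(t+1,i))\,(1+\chi(L(t,i)))\big\}^{-1}\in(0,4/3].
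$$

The likelihood ratio thus factors as $\prod_Q\Lambda_Q(\omega_Q)$. The uniform mixture $\bar P$ over $\omega\in\{\pm1\}^{m^d}$ has likelihood ratio $\prod_Q\bar\Lambda_Q$, where $\bar\Lambda_Q:=(\Lambda_Q(1)+\Lambda_Q(-1))/2$. Each $\Lambda_Q(\pm1)$ is itself the likelihood ratio for perturbing a single cube, so $E_0\bar\Lambda_Q=1$.

Let $n_Q$ be the number of observed states in $Q$. If $n_Q\le1$, then $\bar\Lambda_Q=1$. In general, $\log\Lambda_Q(\pm1)=\pm A+O(\epsilon^2n_Q)$ with $|A|\le2\epsilon n_Q$. Since $0\le\log\cosh A\le\min(A^2,|A|)$,
$$
|\log\bar\Lambda_Q|\lesssim\min(\epsilon^2n_Q^2,\ n_Q).
$$
Under $P_0$, every state has conditional density at most two given its past. Hence $P_0(n_Q\ge j)\le(2n/m^d)^j/j!$. Using $e^x-1-x\le x^2e^{|x|}$, we obtain
$$
\mathrm{KL}(P_0\|\bar P)=\sum_QE_0\big[\bar\Lambda_Q-1-\log\bar\Lambda_Q\big]
\lesssim m^d\epsilon^4\sum_{j\ge2}j^4e^{O(j)}\frac{(2n/m^d)^j}{j!}
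\lesssim\frac{n^2\epsilon^4}{m^d}\le c_1^4.
$$
For small $c_1$, Pinsker's inequality bounds the total variation distance between $P_0$ and $\bar P$ by $1/2$. Le Cam's testing argument then gives a risk of order at least $\epsilon^2\asymp(NT)^{-4\beta/(4\beta+d)}$. ∎

### C.2 Proof of Proposition 1

Take $m:=\lceil(2n)^{1/(dK)}\rceil$, and let $U:=\bigotimes_{r=1}^Ku_{\omega^r}$ for independent uniform sign vectors $\omega^r$. This is a combination of $m^{dK}\ge2n$ orthogonal functions of equal norm, with uncorrelated sign coefficients. Hence $E\|\Pi'U\|_2^2\le\frac12\|U\|_2^2$. Fix signs for which $\|(I-\Pi')U\|_2^2\gtrsim\epsilon^{2K}$.

The density $h_\pm:=1\pm U$ is the average of the admissible products $\bigotimes_r(1+\sigma_ru_{\omega^r})$ over signs with $\prod_r\sigma_r=\pm1$. Put $p:=\epsilon^{1-K}U$ and $V_\pm:=p/h_\pm$. These functions have $C^\beta$ norm $O(c_1)$.

We have $1/h_--1/h_+=2U+O(\epsilon^{3K})$ uniformly. For small $c_1$, the two biases therefore differ by
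$$
2\epsilon^{1-K}\|(I-\Pi')U\|_2^2+O(\epsilon^{3K+1})\gtrsim\epsilon^{K+1}\asymp n^{-b(K+1)/K}.
$$
At least one of them is of this order in absolute value. ∎
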